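# Wild trimming and the stability of normal mixtures with small overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wild trimming seeks the groups of a contaminated normal mixture one at a time. We give this principle a foundation that holds for any dimension $v$, any number of groups $K$ and arbitrary nonsingular covariance matrices. Suppose that, in each of two normal mixtures, every group overlaps the rest in at most a fraction $\eta_0$ of its own weight. We prove that the groups can then be matched with total $L^1$ error at most $C$ times the $L^1$ distance between the mixtures. Here $\eta_0>0$ and $C$ are absolute constants, and no such bound holds for an overlap fraction above $1/2$.

We then consider $n$ independent observations with unknown contamination rate $\epsilon$. Given only an upper bound $M$ on $K$, a sequence of one-population steps misclassifies at most a constant multiple of the Bayes error plus $\epsilon+(KMv^2\log n/n)^{1/2}$. Under the overlap condition, a joint fit that needs no bound on $K$ estimates the groups with total error of order $\epsilon+(Kv^2\log n/n)^{1/2}$, which is minimax up to the logarithm. The constants are not optimized, and the procedures are not claimed to be computationally efficient.

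**Key words:** Bayes Error; Contamination; Identifiability; Minimax Rate; Robust Clustering; Trimming

## 1 Introduction

Robust cluster analysis must separate several populations from each other and from observations that belong to none of them. Let $x_1,\ldots,x_n$, $n\ge2$, be independent $v$-variate observations with distribution

$$G=(1-\epsilon)\sum_{k=1}^K\pi_k\,N(\mu_k,\Sigma_k)+\epsilon\,G_1. \tag{1}$$

The contaminant $G_1$ is arbitrary, the $\Sigma_k$ are positive definite, and all parameters, including $K$ and $\epsilon\in[0,1)$, are unknown.

Cerioli, Farcomeni and Riani (2019) propose to fit (1) through one-population steps. Each step treats everything outside one group as contamination, so that it may trim far more than half of the data. The most remote group is removed first and the step is repeated. They call this *wild trimming* and implement it with the Forward Search (see also Atkinson et al., 2018). They leave open the precise estimation of the mixing proportions and the relationship with robust fitting of the whole mixture. The asymptotic theory of Cerioli et al. (2014) and Johansen and Nielsen (2016) concerns a single population.

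The proposal raises a question that precedes the choice of an algorithm. If a part of the data looks normal and stands apart from the rest, must it be one of the populations in (1)? It might instead be assembled from small pieces of many populations. If so, two quite different clusterings, both with little overlap, could describe almost the same distribution. This concern is serious when $K$ is large, since different normal mixtures can be exponentially close in $K$ (Moitra and Valiant, 2010). The stability results known to us have constants that depend on $K$ or on the mixture, or require a separation that grows with $K$ or $v$ (see §5.3).

The goal of this work is to show that one condition suffices: the overlap of each group with the rest should be at most a small *fixed* fraction of its weight. We obtain three results.

- Under this condition the groups are a Lipschitz function of the mixture density, with an absolute constant (Theorem 1). This is false if the permitted fraction exceeds $1/2$ (Proposition 2).
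- Given an upper bound on $K$, one-population steps attain the Bayes error up to an absolute factor, apart from contamination and sampling terms (Theorem 2). No separation is assumed, although the bound is informative only when the Bayes error is small.
- Under the overlap condition, a joint fit removes the bias due to overlap. It attains the minimax rate up to a logarithm, without knowledge of $K$ or $\epsilon$ (Theorem 3 and Proposition 3).

No eigenvalue constraint or lower bound on the weights is needed for these results, and groups may be nested inside one another.

Overlap and the distance between mixtures are defined in §2. The stability theorem is proved in §3, and the two procedures are analysed in §4. Examples and comparisons follow in §5, and open issues in §6.

## 2 Multivariate groups and their overlap

We write $\|\cdot\|$ for the $L^1(\mathbb R^v)$ norm, $h(S)=\int_S h$, and $\phi_{\mu,\Sigma}$ for the normal density. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

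### 2.1 Overlap

A *group* is a function $w\phi_{\mu,\Sigma}$ with weight $w>0$. A *mixture* is a finite, possibly empty, collection of groups $f=(f_1,\ldots,f_K)$. We also write $f$ for their sum, whose integral need not be one. In model (1) we take $f_k=(1-\epsilon)\pi_k\phi_{\mu_k,\Sigma_k}$.

The sets $V_k(f)=\{f_k>f-f_k\}$ are pairwise disjoint. The *overlap* of group $k$ is

$$\omega_k(f)=\int\min(f_k,f-f_k)=f_k\{V_k(f)^c\}+(f-f_k)\{V_k(f)\}. \tag{2}$$

It is the error of the best rule for telling that group from all the others. We call $f$ *$\eta$-separated* if $\omega_k(f)\le\eta\|f_k\|$ for every $k$. Deleting groups cannot increase the remaining overlaps.

The *Bayes error* is $B(f)=\int(f-\max_kf_k)$, the error of the best classifier when all parameters are known. Treating the largest group at each point separately gives

$$B(f)\le\sum_k\omega_k(f)\le2B(f). \tag{3}$$

### 2.2 The matching distance

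Given two mixtures, add zero functions until they have the same length and put

$$d(f,g)=\min_\sigma\sum_k\|f_k-g_{\sigma(k)}\|,$$

where $\sigma$ ranges over permutations. This is a metric up to relabelling, and $\|f-g\|\le d(f,g)$.

The distance controls the main outputs of a cluster analysis. Relabel $g$ so that the optimal $\sigma$ is the identity.

- The absolute errors in the weights sum to at most $d(f,g)$.
- The rule that assigns $x$ to the largest $g_k(x)$ has error at most $B(f)+d(f,g)$ under $f$. Indeed, if it chooses $l$ when the Bayes rule chooses $k\neq l$, then $f_k-f_l\le|f_k-g_k|+|f_l-g_l|$ at that point.
- If all $K$ groups of $f$ have weight at least $2w_0$ and $d(f,g)<w_0$, then exactly $K$ groups of $g$ have weight above $w_0$.

## 3 Robustness properties of mixtures with small overlap

We start by showing that the difference of two nearby groups cannot be concentrated on a small set. We use Gaussian hypercontractivity (Janson, 1997, Ch. 5). For a polynomial $L$ of degree at most two in a normal vector, it states that $|L|_p\le(p-1)|L|_2$ for $p\ge2$, where $|L|_p=(\mathbb E|L|^p)^{1/p}$.

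**Lemma 1** *There are absolute constants $c_1\in(0,1/10]$ and $C_1$ with the following property. If two groups $\nu,h$ satisfy $\int\min(\nu,|\nu-h|)\le c_1\|\nu\|$, then for every Borel set $S$*

$$\int_S|\nu-h|\le C_1\left\{\frac{\nu(S)}{\|\nu\|}\right\}^{1/2}\int\min(\nu,|\nu-h|).$$

*Proof.* Take expectations under $\nu/\|\nu\|$. Put $L=\log(h/\nu)$, $s=|L|_2$ and $u=\mathbb E\min(1,|e^L-1|)$. Since $|L|_4\le3s$, the Paley–Zygmund inequality gives $\mathbb P(|L|\ge s/2)\ge1/144$. Also $\min(1,|e^t-1|)\ge\min(1,|t|)/2$ for all $t$. Hence $u\ge\min(1,s/2)/288$.

For small $c_1$, the assumption $u\le c_1$ therefore implies $s\le576u\le1/(4e)$. Consequently

$$|e^L-1|_2\le\sum_{j\ge1}\frac{(2js)^j}{j!}\le\sum_{j\ge1}(2es)^j\le4es\le C_1u.$$

The Cauchy–Schwarz inequality completes the proof. □

The next result is the basis of the one-population approach. For a group $\nu$ and a mixture $f$, define

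$$D_{\nu,f}=\min\Big[\nu,\ \min_k\big\{|\nu-f_k|+(f-f_k)\big\}\Big],$$

with $D_{\nu,f}=\nu$ if $f$ is empty. This function is small relative to $\nu$ where some group agrees with $\nu$ and the others are negligible. The group that agrees may change from point to point. We show that a single group must nevertheless do almost all the work.

**Proposition 1** *For every group $\nu$ and every mixture $f$,*

$$\min\Big\{\|\nu\|,\ \min_k\|\nu-f_k\|\Big\}\le C\int D_{\nu,f}.$$

*Proof.* We may assume that $f$ is nonempty. After an affine transformation and a rescaling, $\nu$ is the standard normal density. Each $L_k=\log(f_k/\nu)$ is a polynomial of degree at most two. Call $x$ *pure with label $k$* if

$$|1-e^{L_k(x)}|+\sum_{l\ne k}e^{L_l(x)}<\frac15. \tag{4}$$

In this case $|L_k(x)|<1/4$ and $L_l(x)<-1$ for $l\ne k$. Thus the label is unique, the left side of (4) equals $D_{\nu,f}(x)/\nu(x)$, and

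$$x\text{ is impure whenever }1/4\le|L_l(x)|\le1\text{ for some }l. \tag{5}$$

The probability $p$ of the impure set is at most $5\int D_{\nu,f}$.

Let $X,Y$ be independent standard normal vectors. Following the rotation device of Maurey and Pisier (Pisier, 1986), join them by the arc

$$Z(t)=\frac{(1-t^2)X+2tY}{1+t^2},\qquad0\le t\le1.$$

Every $Z(t)$ is standard normal. Hence the set $\Gamma=\{t:Z(t)\text{ is impure}\}$ has expected length $\mathbb E|\Gamma|=p$. We claim that

$$|\Gamma|\ge1/601\quad\text{if }X\text{ and }Y\text{ are pure with different labels.} \tag{6}$$

Fix such $X,Y$. Take $t_0\notin\Gamma$, let $k$ be the label of $Z(t_0)$, and put $q(t)=L_k\{Z(t)\}$. We have $|q(t_0)|<1/4$. At least one end of the arc has a label other than $k$, and $q<-1$ there. So there is an interval $I\subseteq[0,1]$, with endpoints $t_0$ and $t_1$, on which $|q|\le1$ and such that $|q(t_1)|=1$.

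Now $P(t)=(1+t^2)^2q(t)$ is a polynomial of degree at most four, bounded by $4$ on $I$. Markov's inequality for polynomials gives $|P'|\le2\cdot4^2\cdot4/|I|$ on $I$. It follows that, on $I$,

$$|q'|\le|P'|+2|q|\le130/|I|.$$

Therefore $1/4\le|q|\le1$ on the subinterval of length $|I|/200$ ending at $t_1$. By (5), $|\Gamma\cap I|\ge|I|/200$.

We have shown that the uncentred maximal function of $1_\Gamma$ is at least $1/200$ at every point of $[0,1]\setminus\Gamma$. The Hardy–Littlewood weak-type inequality on the line, with constant $3$, yields $1-|\Gamma|\le600|\Gamma|$. This proves (6).

Let $p_k$ be the probability of being pure with label $k$. By (6),

$$1-\max_kp_k\le1-\sum_kp_k^2\le2p+601p.$$

For a maximizing $k$, we split according to whether the point has label $k$ and obtain

$$u:=\int\min(\nu,|\nu-f_k|)\le\int D_{\nu,f}+603p\le3016\int D_{\nu,f}.$$

If $u\le c_1$, Lemma 1 gives $\|\nu-f_k\|\le C_1u$. Otherwise $\|\nu\|=1\le u/c_1$. □

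We can now prove the stability theorem.

**Theorem 1** *There are absolute constants $\eta_0>0$ and $C$ such that any two $\eta_0$-separated mixtures, in any dimension and with any numbers of groups, satisfy*

$$\|f-g\|\le d(f,g)\le C\|f-g\|.$$

*Proof.* Let both mixtures be $\eta$-separated, where $\eta<1/2$ will be chosen small, and put $\Delta=\|f-g\|$. Call $f_k$ and $g_j$ *close* if

$$\|f_k-g_j\|\le c_1\min(\|f_k\|,\|g_j\|).$$

If $f_k$ were close to both $g_j$ and $g_l$, we would have $\|g_j-g_l\|\le2c_1(1+c_1)\|g_j\|<\|g_j\|/2$. Then $\omega_j(g)\ge\int\min(g_j,g_l)>\|g_j\|/2$, which is excluded. By symmetry, closeness defines a partial matching.

Label the close pairs $(f_k,g_k)$, $k\in\mathcal K$. Let $f^*$ and $g^*$ be the mixtures of unmatched groups, and put

$$s=\sum_{k\in\mathcal K}\|f_k-g_k\|,\qquad u=\|f^*\|+\|g^*\|.$$

Since $d(f,g)\le s+u$, it suffices to bound these two quantities.

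*Matched groups.* The sets $N_k=V_k(f)\cap V_k(g)$, $k\in\mathcal K$, are disjoint. Define

$$r=\sum_{k\in\mathcal K}(f_k-g_k),\qquad\ell=\sum_{k\in\mathcal K}|f_k-g_k|\,1_{N_k^c}.$$

Apply Lemma 1 with $\nu=f_k$ and $S=V_k(f)^c$, and then with $\nu=g_k$ and $S=V_k(g)^c$. In view of (2), this gives

$$\|\ell\|\le2C_1\sqrt\eta\,s. \tag{7}$$

Disjointness of the $N_k$ implies $\sum_{k\in\mathcal K}|f_k-g_k|\le|r|+2\ell$ everywhere. As $f-g=r+f^*-g^*$, we get $s\le\Delta+u+4C_1\sqrt\eta\,s$. For small $\eta$,

$$s\le2(\Delta+u). \tag{8}$$

Outside $\bigcup_kN_k$ we also have $|r|\le\ell$, and hence

$$|f^*-g^*|\le|f-g|+\ell. \tag{9}$$

*Unmatched groups.* Let $g_j$ belong to $g^*$. Then $\|g_j-f_i\|\ge c_1\|g_j\|/2$ for every $i$. If $\|f_i\|\ge\|g_j\|/2$ this holds because the groups are not close, and otherwise it follows by comparing their weights. Proposition 1 therefore gives $\|g_j\|\le C\int D_{g_j,f^*}$.

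Let $F^*$ be the pointwise maximum of the groups in $f^*$, or zero if there are none. Outside $V_j(g)$ we use $D_{g_j,f^*}\le g_j$. The set $V_j(g)$ meets none of the $N_k$, so on this set (9) yields

$$D_{g_j,f^*}\le|g_j-f^*|+2(f^*-F^*)\le|f-g|+\ell+(g-g_j)+2(f^*-F^*).$$

Integrate and sum over the groups of $g^*$. The sets $V_j(g)$ are disjoint, and $\int(f^*-F^*)=B(f^*)\le\eta\|f^*\|$ by (3). Using (2), we find

$$\|g^*\|\le C\big(\Delta+\|\ell\|+\eta\|g^*\|+2\eta\|f^*\|\big).$$

Add the symmetric inequality and use (7) and (8). The result is $u\le C\Delta+C\sqrt\eta\,u$, with $C$ independent of $\eta$. For a sufficiently small $\eta=\eta_0$ we conclude that $u\le C\Delta$, and (8) bounds $s$. □

One might hope that any $\eta<1$ would do, with a constant depending on $\eta$. This is not so.

**Proposition 2** *For every $\eta\in(1/2,1)$ and $\delta>0$, there are a dimension $v$ and two $\eta$-separated mixtures with $\|f-g\|\le\delta$ and $d(f,g)\ge1/2$.*

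*Proof.* Fix $\tau\in(1-\eta,1/2)$. In this proof $o(1)$ refers to $v\to\infty$.

*A building block.* Let $u,b\ge0$ be integrable functions whose norms stay bounded as $v$ grows. We construct a mixture $h=(h_y)$, with all weights at most $1/2$, and disjoint sets $R_y$. With $R=\bigcup_yR_y$ and $s=\sum_yh_y1_{R_y}$, they will satisfy

$$b(R)=o(1),\qquad\sum_y\big|h_y(R_y)-\tau\|h_y\|\big|=o(1),\qquad\|h-s-u\|=o(1). \tag{10}$$

By approximation, assume that $u$ is continuous with compact support. Choose $r$ with $\mathbb P(\chi_v^2\le r^2)=\tau$. Let $B_y$ be the ball with centre $y$ and radius $\sigma r$, and put $\rho=1/\{v\operatorname{vol}(B_0)\}$. Let $y$ range over a Poisson process of intensity $\rho$ on $\{u>0\}$, and set

$$h_y=\frac{u(y)}{(1-\tau)\rho}\,\phi_{y,\sigma^2I},\qquad R_y=B_y\setminus\bigcup_{y'\ne y}B_{y'}.$$

A given point is covered by a ball with probability at most $1/v$. Using also the Mecke formula, the first two quantities in (10) have expectation $O(1/v)$.

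The shell $r^2<|x-y|^2/\sigma^2\le r^2+4\log v$ has probability $o(1)$ under $\phi_{y,\sigma^2I}$, because the $\chi^2_v$ density is uniformly $O(v^{-1/2})$. On the boundary of $B_y$ we have $\phi_{y,\sigma^2I}\le1/\operatorname{vol}(B_0)=v\rho$. Beyond the shell, therefore, $\phi_{y,\sigma^2I}\le\rho/v$.

Let $t$ be the sum of the parts of the $h_y$ beyond their shells. Then

$$\operatorname{var}t(x)\le\frac{(u^2*\phi_{0,\sigma^2I})(x)}{(1-\tau)^2v}.$$

Let $\sigma\to0$ with $v$ fixed. Then $\mathbb Et$ converges in $L^1$ to $\{1-o(1)\}u$, the integral of $(u^2*\phi_{0,\sigma^2I})^{1/2}$ converges to $\|u\|$, and the weights tend uniformly to zero. For small $\sigma$, the third quantity in (10) thus also has expectation $o(1)$. Some realization satisfies all three bounds.

*The two mixtures.* Fix an integer $m$ and let $h^0=s^0=\phi_{0,I}$. For $j=1,\ldots,m$, obtain $h^j,s^j,R^j$ from (10) with $u=s^{j-1}$ and $b=h^0+\cdots+h^{j-1}$. Then

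$$\|h^j-s^j-s^{j-1}\|=o(1),\qquad\|s^j\|=\{\tau/(1-\tau)\}^j+o(1).$$

Let $f$ collect the groups of the even levels and $g$ those of the odd levels. The difference telescopes, so $\|f-g\|=\{\tau/(1-\tau)\}^m+o(1)$.

For a group $h_y$ of level $j$, put $S_y=R_y\setminus\bigcup_{i>j}R^i$, taking $R_y=\mathbb R^v$ at level zero. Its overlap is at most $h_y(S_y^c)$ plus the mass given to $S_y$ by the other groups of its mixture. Summed over the groups of level $j$, the latter mass is $o(1)$, for three reasons:

- earlier levels give mass $o(1)$ to $R^j$;
- for $j\ge1$, the same level contributes at most $(h^j-s^j)(R^j)=s^{j-1}(R^j)+o(1)=o(1)$;
- a level $i\ge j+2$ is within $o(1)$ of $s^i+s^{i-1}$, which vanishes on every $S_y$.

Moreover, $\sum_yh_y(R_y\setminus S_y)\le\sum_{i>j}h^j(R^i)=o(1)$. Hence the overlaps exceed $1-\tau$ times the corresponding weights by a total of $o(1)$. Since $1-\tau<\eta$, deleting groups of total weight $o(1)$ makes both mixtures $\eta$-separated.

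The group $h^0$ survives and has weight one, whereas all groups of $g$ have weight at most $1/2$. Thus $d(f,g)\ge1/2$. Take first $m$ and then $v$ large. □

## 4 Robust cluster analysis by one-population steps

Let $G_n$ be the empirical distribution of the sample. We use two standard facts.

First, $s$ affine functions on $\mathbb R^p$ have at most $(2s+1)^p$ sign patterns.

Second, suppose that a class of sets picks out at most $N$ subsets of any $2n$ points, and let $P_n$ be the empirical distribution of $n$ independent observations from $P$. With probability at least $1-2\alpha$, every set $S$ in the class satisfies

$$|P_n(S)-P(S)|\le\big[4\max\{P_n(S),P(S)\}\log(4N/\alpha)/n\big]^{1/2}. \tag{11}$$

This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Th. 5.1).

Below, $\Lambda$ is a sufficiently large absolute constant. Both procedures allow approximate minimization, and our guarantees hold for every permitted output. Their criteria are affine invariant, so the set of permitted outputs is affine equivariant.

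### 4.1 The divisive procedure

Fix $M\ge K$ and put $a=\Lambda Mv^2\log n/n$. A *window* is an intersection of at most $M$ sets of the form $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most two. The class $\mathcal W$ of windows contains $\mathbb R^v$ and all ellipsoids.

A one-population fit consists of a group $\nu$, of weight $w$, and a window $W$. All observations outside $W$ are trimmed. The *cost* of the fit is

$$e(\nu,W)=\nu(W^c)+\sup_{T\in\mathcal W}\big|G_n(W\cap T)-\nu(W\cap T)\big|+\sqrt{aw}. \tag{12}$$

The first term requires the window to contain most of the fitted population. The second compares that population with all the data in the window. The third penalizes very small groups. Related ideas are the fixed point clusters of Hennig (2003) and the likelihood fits on a trimming region of Cuesta-Albertos et al. (2008).

Let $\theta$ be a sufficiently small absolute constant, and start with $U=\emptyset$.

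1. **Admissible fits.** Call $(\nu,W)$ admissible if $e(\nu,W)\le\theta^2w$ and $G_n(W\cap U)\le\theta w$.
2. **Stopping rule.** If no fit is admissible, stop and leave the observations outside $U$ unassigned.
3. **Choice of the fit.** Take an admissible fit whose relative cost $e(\nu,W)/w$ is at most twice the infimum over admissible fits.
4. **Split.** Record $\nu$ and form a new cluster from the observations in $W\setminus U$. Replace $U$ by $U\cup W$ and return to step 1.

An admissible fit satisfies $|G_n(W)-w|\le\theta^2w$. Hence $w\le2$, $G_n(W)\le2w$ and $G_n(W\setminus U)\ge w/2$. It follows that the infimum in step 3 is positive, that there are at most $n$ steps, and that the recorded weights sum to at most $2$.

**Theorem 2** *Assume model (1) with $K\le M$, and let $\hat f$ be the mixture of recorded groups. With probability at least $1-1/n$,*

$$d(\hat f,f)\le C\left\{B(f)+\epsilon+\sqrt{\frac{KMv^2\log n}{n}}\right\}.$$

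*On the same event, under a one-to-one partial matching of clusters with populations, the same bound holds for the proportion of observations that are contaminated or are not placed in the cluster matched with their population.*

*Proof.* We may assume $Ka\le1$, since the result is otherwise trivial. Until the last part of the proof, $C$ does not depend on $\theta$.

*Notation and deviations.* Let $F=\max_kf_k$. Let $A_k$ be the set on which $k$ is the smallest maximizing index. These sets partition $\mathbb R^v$, and each is defined by $K-1$ quadratic inequalities.

Call an observation *regular* if it comes from some population $k$ and lies in $A_k$. Write $G_n=F_n+\beta_n$, where $F_n$ is the contribution of the regular observations. The expectations of these two measures are $F$ and $\beta=(f-F)+\epsilon G_1$. The total mass of $\beta$ is $B(f)+\epsilon$.

A quadratic polynomial has at most $3v^2$ coefficients. So the sets $W\cap T$ and $W\setminus T$, with $W,T\in\mathcal W$, pick out at most $n^{CMv^2}$ subsets of $2n$ points. Apply (11) to the observations marked as regular or not. With probability at least $1-1/n$, all these sets $S$ and both $H\in\{F,\beta\}$ satisfy $|H_n(S)^{1/2}-H(S)^{1/2}|\le\sqrt a$, and hence

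$$|H_n(S)-H(S)|\le2\big[a\min\{H_n(S),H(S)\}\big]^{1/2}+a. \tag{13}$$

We work on this event. Put $w_k=\|f_k\|$ and

$$b_k=f_k(A_k^c)+\beta_n(A_k)+\sqrt{aw_k}+a,\qquad b=\sum_kb_k.$$

Since $F=f_k$ on $A_k$, (13) gives

$$e(f_k,A_k)\le3b_k,\qquad b\le C\{B(f)+\epsilon+\sqrt{Ka}\}. \tag{14}$$

*Each step is spurious or finds a population.* Consider a step with fit $(\nu,W)$, weight $w$ and cost $e$. We have $a\le w$ and $G_n(W)\le2w$. For $S=W\cap T$ or $S=W\setminus T$, the right side of (13) is therefore at most $4e$. Thus

$$|\nu(S)-F(S)|\le\beta_n(S)+6e,\qquad\beta(W)\le\beta_n(W)+4e. \tag{15}$$

Taking the window $T=\{\nu>F\}$ gives $\int_W|\nu-F|\le\beta_n(W)+12e$. We have $D_{\nu,f}\le\nu$ outside $W$, and $D_{\nu,f}\le|\nu-F|+(f-F)$ on $W$. Hence

$$\int D_{\nu,f}\le17e+2\beta_n(W).$$

Call the step *spurious* if $\beta_n(W\setminus U)\ge\theta w$. The sets $W\setminus U$ of different steps are disjoint, so spurious steps have total weight at most $b/\theta$. For any other step, admissibility gives $\beta_n(W)\le2\theta w$. If $\theta$ is small, Proposition 1 then provides an index $k$ with

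$$\|\nu-f_k\|\le C\theta w. \tag{16}$$

Choose one such $k$ and say that the step *finds* it. In particular, $w_k/2\le w\le2w_k$.

No population is found twice. If an earlier step with window $W'$ had also found $k$, then (16) would give $f_k(W\cap W')\ge(1-C\theta)w_k\ge w/2$. It would follow that

$$G_n(W\cap U)\ge F_n(W\cap W')\ge w/2-4e>\theta w,$$

contrary to admissibility.

*Refinement.* Call population $k$ *strong* if $3b_k\le\theta^2w_k$, and *weak* otherwise. Weak populations have total weight at most $3b/\theta^2$. Call a step *wasted* if it is spurious or finds a weak population. Summed over wasted steps, both $w$ and $G_n(W)$ are at most $Cb/\theta^2$.

Suppose that a step finds a strong population $k$. Apply (15) to the windows $T=A_k\cap\{\nu>f_k\}$ and $T=A_k\cap\{\nu<f_k\}$. This gives

$$\int_{W\cap A_k}|\nu-f_k|\le b_k+12e.$$

By (16), the complement of $W\cap A_k$ has $\nu$-mass at most $C\theta w$. For small $\theta$, Lemma 1 shows that this complement carries at most half of $\|\nu-f_k\|$. So $\|\nu-f_k\|\le2b_k+24e$.

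Moreover, (12) and (14) give

$$G_n(W\setminus A_k)\le\nu(A_k^c)+2e,\qquad G_n(A_k\setminus W)\le f_k(W^c)+6b_k.$$

Since $f_k(A_k^c)\le b_k$ and $\nu(W^c)\le e$, we conclude that

$$\|\nu-f_k\|+G_n(W\triangle A_k)\le C(b_k+e). \tag{17}$$

*Errors do not accumulate.* Let $U_k$ be the union of the windows of all steps that do not find $k$. Call a strong population *blocked* if $G_n(A_k\cap U_k)>\theta w_k$.

If $k$ is strong and not blocked, then $(f_k,A_k)$ remains admissible until $k$ is found. So $k$ is found before the procedure stops. By step 3 and (14), the step that finds it has $e\le12b_k$. A step that finds a blocked population $k$ has $e\le2\theta^2w_k$.

Let $p$ be the total weight of the blocked populations. Sum their defining inequalities. Since the $A_k$ are disjoint, a wasted step contributes at most $G_n(W)$, and a step that finds a strong population $l$ contributes at most $G_n(W\setminus A_l)$. By (17),

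$$\theta p\le Cb/\theta^2+C(b+\theta^2p).$$

For small $\theta$ this yields $p\le Cb/\theta^3$.

*Conclusion.* Fix $\theta$ and absorb it into $C$. Match each strong unblocked population with the step that finds it. By (17), the matched pairs contribute at most $Cb$ to $d(\hat f,f)$. All the other populations and steps have total weight at most $Cb$.

An observation that counts as an error falls into one of four classes:

- it is not regular;
- it lies in $A_k$ for a weak or blocked $k$, where $G_n(A_k)\le w_k+3b_k$;
- it lies in the window of a wasted step;
- it lies in one of the sets $W\triangle A_k$ of (17).

Each class contains a proportion at most $Cb$ of the sample. The theorem follows from (14). □

### 4.2 A confirmatory fit

The divisive procedure treats overlap as contamination, so its bound contains $B(f)$. Theorem 1 allows us to remove this term by a joint fit. We use a penalized form of the minimum distance method of Yatracos (1985).

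For two mixtures $g,h$, let $m(x)$ be the largest value at $x$ of any of their groups, and put

$$T(g,h)=\Big\{\sum_k\lfloor n^2g_k/m\rfloor>\sum_k\lfloor n^2h_k/m\rfloor\Big\}.$$

This is a rounded version of $\{g>h\}$. Let $\mathcal T_j$ be the class of these sets when each mixture has at most $j$ groups. Put $\delta_j=(\Lambda jv^2\log n/n)^{1/2}$, and let $K(g)$ be the number of groups of $g$. Define

$$Q(g)=\max_{1\le j\le n}\Big\{\sup_{T\in\mathcal T_j}|G_n(T)-g(T)|-\delta_j\Big\}+2\delta_{K(g)}.$$

The *confirmatory fit* $\tilde f$ minimizes $Q$, to within $1/n$, over $\eta_0$-separated mixtures with at most $n$ groups and total weight at most one. It uses none of $K$, $M$ and $\epsilon$.

Let $\xi(f)$ be the total weight of the groups with $\omega_k(f)>\eta_0\|f_k\|$. Then $\xi(f)=0$ if $f$ is $\eta_0$-separated, and $\xi(f)\le2B(f)/\eta_0$ in all cases by (3).

**Theorem 3** *Under model (1), with probability at least $1-1/n$,*

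$$d(\tilde f,f)\le C\left\{\xi(f)+\epsilon+\sqrt{\frac{Kv^2\log n}{n}}\right\}.$$

*The error under $f$ of the classifier based on $\tilde f$ exceeds $B(f)$ by at most the same amount.*

*Proof.* We may assume $K\le n$. Let $g,h$ have at most $j\le n$ groups and total weight at most one each. Wherever $T(g,h)$ and $\{g>h\}$ disagree, $|g-h|\le jm/n^2$. Since $\int m\le2$, using both $T(g,h)$ and $T(h,g)$ gives

$$\|g-h\|\le2\sup_{T\in\mathcal T_j}|g(T)-h(T)|+4/n. \tag{18}$$

Membership of $x$ in $T(g,h)$ is determined by the signs of

$$\log\nu(x)-\log\nu'(x)-\log(l/n^2),$$

where $\nu,\nu'$ range over the groups of both mixtures and $l=1,\ldots,n^2$. On $2n$ points these are at most $8n^5$ affine functions of at most $6jv^2$ polynomial coefficients. Hence $\mathcal T_j$ picks out at most $n^{Cjv^2}$ subsets. By (11) and a union bound, with probability at least $1-1/n$,

$$\sup_{T\in\mathcal T_j}|G_n(T)-G(T)|\le\delta_j,\qquad j=1,\ldots,n.$$

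Obtain $f^\circ$ from $f$ by deleting the groups counted in $\xi(f)$. This mixture is $\eta_0$-separated, and $G-f^\circ$ is a nonnegative measure of mass $\epsilon'=\epsilon+\xi(f)$. Thus $Q(\tilde f)\le Q(f^\circ)+1/n\le\epsilon'+2\delta_K+1/n$.

Take $j=\max\{K,K(\tilde f)\}$, so that $\delta_j\le\delta_K+\delta_{K(\tilde f)}$. Then

$$\sup_{T\in\mathcal T_j}|\tilde f(T)-f^\circ(T)|\le\{Q(\tilde f)-2\delta_{K(\tilde f)}+\delta_j\}+\delta_j+\epsilon'\le2\epsilon'+4\delta_K+1/n.$$

By (18) and Theorem 1, $d(\tilde f,f^\circ)\le C(\epsilon'+\delta_K)$. Finally, $d(f^\circ,f)\le\xi(f)$. The statement on classification follows from §2.2. □

By §2.2, Theorems 2 and 3 also bound the errors in the weights $(1-\epsilon)\pi_k$. They recover $K$ exactly when all these weights are at least a known value $2w_0$ and the error bound is below $w_0$. Apart from the logarithm, the rate for separated mixtures cannot be improved.

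**Proposition 3** *Let $\eta>0$ and $0\le\epsilon\le1/2$. For all $K,v,n$ and every estimator $\check f$, there is a model (1) with $\eta$-separated $f$ under which*

$$\mathbb E\,d(\check f,f)\ge c\min\big\{1,\ \epsilon+\sqrt{Kv^2/n}\big\}.$$

*Proof.* Take equal weights, a fixed contaminant, and $\Sigma_k=I+\delta S_k/v$. Here $S_k$ is symmetric with entries $\pm1$ and $\delta$ is small. Place the centres so far apart that all these mixtures are $\eta$-separated and the identity is the optimal matching between any two of them.

For normal laws with a common mean, the total variation distance is at least $\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}/100$, where $\|\cdot\|_F$ is the Frobenius norm (Devroye et al., 2018, Th. 1.1). If $S_k$ and $S_k'$ differ in $H_k\le v^2$ free entries, it follows that

$$d(f,f')\ge\frac{c\delta}{Kv}\sum_k\sqrt{H_k}\ge\frac{c\delta}{Kv^2}\sum_kH_k.$$

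By convexity, changing one of the $Kv(v+1)/2$ signs gives a Kullback–Leibler divergence of at most $Cn\delta^2/(Kv^2)$ between the laws of the sample. Take $\delta$ to be a small multiple of $\min\{1,(Kv^2/n)^{1/2}\}$. Assouad's lemma (Tsybakov, 2009, Th. 2.12) then gives the lower bound $c\delta$.

For the contamination term we use the two-point argument of Chen et al. (2018). Take $\Sigma_k=I$, and obtain $f'$ by translating $f$ through a distance $\epsilon$. Then $d(f,f')\ge c\epsilon$, while $\int\max(f,f')\le(1-\epsilon)(1+\epsilon)\le1$. A single distribution $G$ therefore satisfies (1) for both mixtures. The larger of the two lower bounds proves the claim. □

## 5 The bounds in action

### 5.1 A sharp threshold for random centres

Let $\epsilon=0$ and $K=\lceil e^{\kappa v}\rceil$, with $\kappa>0$ fixed. Take equal weights, identity covariances and independent centres $\mu_k\sim N(0,\sigma^2I)$, with $\sigma$ fixed. Put $\kappa^*=\frac12\log(1+\sigma^2)$.

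Let $p=\phi_{0,(1+\sigma^2)I}$ and $\iota=\log\{\phi_{\mu_1,I}(x)/p(x)\}$, where $x\sim N(\mu_1,I)$. By the law of large numbers, $\iota/v\to\kappa^*$ in probability as $v\to\infty$. For $t>0$, the classical coding bounds (Shannon, 1957; Wolfowitz, 1957) read

$$\mathbb EB(f)\le\mathbb P(\iota\le\log K+t)+e^{-t},\qquad1-\mathbb EB(f)\le\mathbb P(\iota>\log K-t)+e^{-t}.$$

The first follows by applying Markov's inequality to $\phi_{\mu_k,I}(x)/p(x)$ for $k\ne1$. The second follows by splitting $\int\max_kf_k$ according to whether the maximum exceeds $e^{-t}p$.

Take $t=\sqrt v$. If $\kappa>\kappa^*$, the Bayes error tends to one, so classification fails even with known parameters. If $\kappa<\kappa^*$, it tends to zero. Theorem 3 then shows that $n=Kv^4$ unlabelled observations make both $d(\tilde f,f)$ and the classification error tend to zero in probability. With a sample size almost linear in $K$, clustering thus has the same threshold as classification with known parameters.

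### 5.2 Why the window matters

It is tempting simply to seek the largest subset of the data that looks normal. To see the difficulty, take $v=K$, equal weights and identity covariances. Let $\mu_k$ be $2\sqrt{\log K}$ times the $k$-th coordinate vector.

The maximum of $K$ independent standard normal variables is $\{1+o_p(1)\}\sqrt{2\log K}$, so $B(f)\to0$. For the same reason, if $x\sim N(0,I)$, then

$$f(x)/\phi_{0,I}(x)\ge K^{2\sqrt2-3+o_p(1)}.$$

Since $2\sqrt2-3>-1/2$, the group $\nu=K^{-1/2}\phi_{0,I}$ satisfies $\int(\nu-f)_+=o(\|\nu\|)$. The mixture therefore contains an asymptotically normal subpopulation that is $\sqrt K$ times heavier than any true group and resembles none of them. This is why (12) compares $\nu$ with all the observations in its window.

### 5.3 Comparison with earlier results

*Stability.* Ho and Nguyen (2016) bound distances between mixing measures by distances between densities, with constants depending on the mixture. The result closest to Theorem 1 that we know is due to Zhang and Meilă (2023). They treat well-separated spherical normal mixtures, with a bound that depends on the given mixture. Theorem 1 covers arbitrary covariances with an absolute constant.

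*Separation.* For spherical groups, Regev and Vijayaraghavan (2017) show that pairwise separation of order $\sqrt{\log K}$ permits polynomial sample sizes, and that smaller orders do not in the worst case. They also treat low dimensions, with a separation depending on $v$. Kwon and Caramanis (2020) obtain nearly optimal sample sizes at separation of order $\sqrt{\log K}$. Li and Liu (2022) obtain polynomial running time at a slightly larger separation.

For equal weights and identity covariances, pairwise separation $\Delta$ gives $\omega_k(f)\le Ke^{-\Delta^2/8}\|f_k\|$. Our condition therefore holds once $\Delta^2\ge8\log(K/\eta_0)$. It also holds for any number of such groups placed along a line with a sufficiently large constant spacing, in any dimension.

*Contamination.* For general covariances, the clustering guarantees of Bakshi et al. (2020) and Ivkov and Kothari (2022) require overlaps that vanish as $K$ grows. Bakshi et al. (2022) need no separation, but their error is a power of $\epsilon$ that depends on $K$. Dmitriev et al. (2024) study the estimation of the means when outliers outnumber small groups. These works provide efficient algorithms, which we do not. Our gain is statistical: the error is linear in $\epsilon$, uniformly in $K$ and $v$, at constant overlap.

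*Density estimation.* Ashtiani et al. (2020) robustly estimate the density of any normal mixture at the rate $\epsilon+(Kv^2/n)^{1/2}$, up to logarithms. The density bound inside the proof of Theorem 3 is of this known type. The new step is Theorem 1, which shows that under small overlap the individual groups can be estimated at the same rate.

## 6 Concluding remarks

A normal population cannot be assembled from pieces of other normal populations without appreciable misfit or overlap. Proposition 1 makes this quantitative, with no dependence on the dimension or on the number of pieces. It follows that mixtures with small overlap are stable, and that their groups can be sought one at a time.

Several issues remain open. The critical overlap for stability lies between $\eta_0$ and $1/2$, and our proof gives a very small value for $\eta_0$. We do not know whether the factor $M$ in Theorem 2 is needed. The contamination rate itself is not estimated, since it is not identifiable when $G_1$ is arbitrary.

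Finally, our theorems concern the criteria of §4 and not the Forward Search. The statistical query lower bounds of Diakonikolas et al. (2017) apply even to almost disjoint normal groups, and suggest that general algorithms polynomial in both $K$ and $v$ should not be expected. It would be useful to know for which mixtures random starts find the fits required by (12).
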